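# Decompressing Branch-and-Bound Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tree compression replaces a subtree of a branch-and-bound (BB) tree by a general disjunction. We study the reverse question: *if $k$ general disjunctions prove that a node contains no integer point, how large a tree of variable disjunctions can they be hiding?* For arbitrary polytopes in $[0,1]^n$, one disjunction can hide exponentially many nodes. We show that for relaxations of CNF formulas the answer is nearly linear for every fixed $k$, whatever the supports and coefficients of the disjunctions. One disjunction hides at most $2n+1$ nodes, and probing recovers them. Any fixed number of disjunctions hides at most $n(\log n)^{O(1)}$ nodes. The logarithms are necessary, since $2r+1$ disjunctions can hide $\Omega(n\log^r n)$ nodes. Up to logarithmic factors, this determines how far compression with bounded replacements can improve on the best variable tree of a formula.

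## 1 Introduction

Let $\mathcal P\subseteq[0,1]^n$ be a polytope without integer points. A **branch-and-bound (BB) tree** proves that $\mathcal P\cap\mathbb Z^n=\emptyset$ by recursively applying disjunctions

$$(\pi^\top x\le \pi_0)\ \lor\ (\pi^\top x\ge \pi_0+1),\qquad (\pi,\pi_0)\in\mathbb Z^n\times\mathbb Z,$$

until all remaining polytopes are empty. Solvers mostly use the *variable disjunctions* $(x_i\le0)\lor(x_i\ge1)$.

Muñoz, Paat and Xavier [17] proposed to shrink a finished tree by replacing entire subtrees with single general disjunctions. In their experiments some trees nearly vanish while others barely change, and they suggest that the class of the problem may be responsible. To limit compression on a whole class, one has to bound what a replacement can stand for. We call this *decompression*: given a proof with a few general disjunctions, find a small proof with variable disjunctions only.

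We study this question for polytopes defined by clauses. These include the standard relaxations of satisfiability, and all systems of set covering constraints and pairwise conflicts. General disjunctions are exponentially stronger than variable disjunctions on this class [3,12]. One might therefore expect each additional disjunction to multiply the hidden size by a power of $n$. In fact, the first disjunction is worth a factor $n$, and any fixed number of further ones is worth only a polylogarithmic factor.

**Related work.** We are not aware of an earlier simulation of unrestricted disjunctions by variable branching that applies to all CNF formulas, even for one disjunction. For general polytopes there is no polynomial simulation. Jeroslow's polytope [14] is refuted by one disjunction, yet it needs exponentially many variable disjunctions, and even exponentially many of bounded support [2]. Deciding whether one disjunction suffices is NP-complete [16], and so is deciding whether a tree can be compressed [17]. The latter paper also constructs a particular tree that remains exponentially large under compression.

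BB trees for CNF formulas are known in proof complexity as Stabbing Planes refutations [3]. Strong lower bounds are known for particular families [5,8,11]. Closest to our viewpoint is the work of Dantchev et al. [6], who count the disjunctions needed to remove all half-integral points of several combinatorial formulas. There are also simulations that restrict the inequalities in a proof. Cutting Planes quasi-polynomially simulates Stabbing Planes with small coefficients [10], and resolution simulates Cutting Planes with bounded degree of falsity [13]. We restrict only the number of disjunctions, and we simulate them in a weaker system.

Our proofs use several classical ideas. These are half-integral solutions of clause relaxations [4], the implication order of two-literal clauses [1,9], probing [20], and recursion on flat directions [15]. Flatness was connected to coverings by split sets in [7].

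**Contributions.** In Section 2 we define $h_k(n)$, the worst-case size of a smallest variable tree for an $n$-variable formula that is refuted by $k$ distinct disjunctions. This quantity bounds the advantage of compressed trees over the best variable tree. Theorems 1, 2 and 3 show that, for fixed $k$,

$$h_1(n)=\Theta(n),\qquad \Omega\big(n(\log n)^{\lfloor (k-1)/2\rfloor}\big)\le h_k(n)\le O\big(n(\log n)^{e_k}\big),$$

where $e_k$ depends only on $k$. For growing $k$, Proposition 2 gives $h_k(n)\le (n+1)^{O(k^2\log^2(2k))}$. The upper bounds are proved in Sections 3 and 4, and the lower bound in Section 5.

Like the two theorems of [17], these results concern proofs of infeasibility. Proposition 3 shows that this restriction cannot be removed.

## 2 The decompression problem

We write $\mathcal Q(v)$ for the polytope at a node $v$ of a BB tree $T$, and $|T|$ for the number of nodes. A **refutation** of $\mathcal P$ is a BB tree with root $\mathcal P$ whose leaves are all empty. A **variable tree** uses only variable disjunctions. Let $\nu(\mathcal P)$ be the minimum size of a variable refutation of $\mathcal P$.

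A **literal** is one of the functions $x_i$ or $1-x_i$, and its complement is $\bar\ell:=1-\ell$. A **clause** is an inequality $\ell_1+\dots+\ell_r\ge1$. A polytope is **clausal** if it is the set of points of $[0,1]^n$ satisfying a list of clauses. We allow a variable to occur repeatedly in a clause, although our lower bounds do not need this. Adding a constraint $\ell=1$ or $\ell\le\ell'$ keeps a polytope clausal.

The **split set** of a disjunction is $\{x:\pi_0<\pi^\top x<\pi_0+1\}$. The split sets of a refutation cover $\mathcal P$. Conversely, a cover by $k$ split sets gives a refutation with at most $2^k-1$ non-leaf nodes.

**Definition 1.** Let $h_k(n)$ be the maximum of $\nu(\mathcal P)$ over all clausal polytopes $\mathcal P\subseteq[0,1]^n$ that are covered by at most $k$ split sets.

For example, the constraints

$$x_1\le x_2\le x_3,\quad 2x_1\le 1,\quad x_2\le 2x_1,\quad 1-x_2\le 2(1-x_3),\quad 1\le 2x_3$$

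define a clausal polytope inside the split set $0<x_1-x_2+x_3<1$. It contains $(\frac12,1,1)$ and $(0,0,\frac12)$, so a variable refutation must branch on both $x_1$ and $x_3$.

A **$k$-compression** of a refutation $T$ is the result of a sequence of steps of the following kind. Each step replaces the subtree at a node $v$ by a strictly smaller refutation of $\mathcal Q(v)$ with at most $k$ non-leaf nodes. For $k=1$ these steps are the drop and replace operations of [17], with zero objective and all integer directions allowed.

**Proposition 1.** *Let $T$ be a variable refutation of a clausal polytope $\mathcal P\subseteq[0,1]^n$. Every $k$-compression $T'$ of $T$ satisfies $|T'|\ge \nu(\mathcal P)/h_k(n)$.*

*Proof.* At all times, the current tree consists of a top part $T_0$ of $T$ with a refutation having at most $k$ non-leaf nodes attached at each leaf of $T_0$. Indeed, a step at a node of $T_0$ preserves this form, and a step inside an attached tree makes that tree smaller.

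The polytope at each leaf of $T_0$ is therefore clausal and covered by at most $k$ split sets. Replacing the attached trees by smallest variable refutations gives $\nu(\mathcal P)\le h_k(n)|T'|$. ∎

## 3 One disjunction

Let $\mathcal P$ be a non-empty clausal polytope. A literal is **fixed** if it is identically $0$ or identically $1$ on $\mathcal P$, and **free** otherwise. A free literal $\ell$ **fails** if no point of $\mathcal P$ has $\ell=1$.

A **probing tree** is a variable tree that never branches at an empty node and that branches on a failed literal whenever one exists. Full strong branching produces such a tree if it gives priority to failed literals and tests all free variables.

**Theorem 1.** *A non-empty clausal polytope that lies in a split set has a failed literal. Hence each of its probing trees has at most $2n+1$ nodes, and $h_1(n)\le 2n+1$.*

By the proof of Proposition 1, it follows that the operations of [17] shrink a probing refutation of a clausal polytope by a factor of at most $2n+1$.

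Before proving the theorem, we describe $\mathcal P$ near its **center** $z=z(\mathcal P)$. This is the point where fixed variables take their fixed values and free variables equal $\frac12$.

Choose a description of $\mathcal P$ by clauses. Call a clause *open* if none of its literals is fixed to $1$. An open clause has at least two occurrences of free literals, since a single one would be fixed to $1$. Let $\preceq$ be the smallest preorder on the free literals such that $\bar\ell\preceq\ell'$ and $\bar\ell'\preceq\ell$ whenever an open clause has exactly two free occurrences $\ell,\ell'$. If $\ell\preceq\ell'$, then $\bar\ell'\preceq\bar\ell$, and $\ell\le\ell'$ on $\mathcal P$.

A **class** is an equivalence class of $\preceq$. The literals in a class $K$ agree on $\mathcal P$; we pick a representative $\ell_K$. Their complements form a class $\bar K$. If $K=\bar K$, then $\ell_K\equiv\frac12$ on $\mathcal P$.

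For a set $U$ of free literals, let $\nabla U\in\mathbb Z^n$ be the sum of their gradients, and put $\pi(U):=\pi^\top\nabla U$. Comparing coordinates gives

$$x=z+\sum_{K}\big(\ell_K(x)-\tfrac12\big)\nabla K\qquad\text{for all }x\in\mathcal P,\tag{1}$$

where the sum takes one class from each pair $K\ne\bar K$. An **up-set** is a set of free literals that is closed upwards under $\preceq$.

**Lemma 1.** *For every up-set $U$, the point $z^U:=z+\frac16\nabla U$ lies in $\mathcal P$. In particular, $z\in\mathcal P$. These points affinely span $\operatorname{aff}\mathcal P$, which equals $z+\operatorname{span}\{\nabla K: K\text{ a class}\}$.*

*Proof.* Each free literal satisfies

$$\ell(z^U)=\tfrac12+\tfrac16\big([\ell\in U]-[\bar\ell\in U]\big)\in[\tfrac13,\tfrac23].$$

Thus open clauses with three or more free occurrences hold at $z^U$. If an open clause has exactly two, $\ell$ and $\ell'$, then $[\bar\ell\in U]\le[\ell'\in U]$ and $[\bar\ell'\in U]\le[\ell\in U]$, so it holds as well.

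If $U$ is the up-set generated by a class $K$, then $U\setminus K$ is an up-set and $z^U-z^{U\setminus K}=\frac16\nabla K$. Together with (1), this proves the last claim. ∎

*Proof of Theorem 1.* Let $\pi_0<\pi^\top x<\pi_0+1$ on $\mathcal P$, and suppose that no literal fails. Then $\ell\preceq\bar\ell$ never holds.

Since $z$ is half-integral, $\pi^\top z=\pi_0+\frac12$. Hence the sum of the $\pi_i$ over the free variables is odd. By Lemma 1, $|\pi(U)|<3$ for every up-set $U$.

Call an up-set *consistent* if it contains at most one literal of each free variable, and *full* if it contains exactly one. For a full up-set $U$ the number $\pi(U)$ is odd, so

$$\pi(U)\in\{-1,1\}.\tag{2}$$

Every consistent up-set $U$ extends to a full one. To see this, suppose that $U$ omits both $\ell$ and $\bar\ell$, and add the up-set generated by $\ell$. A complementary pair in the result would imply $\ell\preceq\bar\ell$ or $\bar\ell\in U$.

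Call a class $K$ *heavy* if $\pi(K)\neq0$. Heavy classes exist by (2). Let $K$ be a minimal one. We claim that every heavy class $K'\notin\{K,\bar K\}$ satisfies $K\preceq K'$ or $K\preceq\bar K'$.

Suppose not. By minimality and complementation, the four classes $K,\bar K,K',\bar K'$ are pairwise incomparable. Let $W$ be the up-set of literals lying strictly above one of them. It avoids all four classes. It is also consistent, because $K_1\prec\ell$ and $K_2\prec\bar\ell$ imply $K_1\prec\bar K_2$.

Extend $W\cup K\cup K'$ to a full up-set $U$, and put $V:=U\setminus(K\cup K')$. A literal strictly below $K$ or $K'$ has its complement in $W$, so it is not in $U$. Thus $V$ is an up-set containing $W$. Adding to $V$ either of $K,\bar K$ and either of $K',\bar K'$ therefore gives a full up-set. The numbers $\pi(V)\pm\pi(K)\pm\pi(K')$ take at least three values, contradicting (2). This proves the claim.

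As $\ell_K$ does not fail, some $x\in\mathcal P$ has $\ell_K(x)=1$. By the claim, every heavy class has value $0$ or $1$ at $x$. By (1), $2\pi^\top(x-z)$ is a sum of terms $\pm\pi(K')$, one for each complementary pair of heavy classes. This sum is odd by (2). Hence $\pi^\top x$ is an integer, a contradiction.

Finally, branching on a failed literal produces one empty child and fixes a new variable in the other. The other child is again clausal and lies in the same split set. So a probing tree has at most $n$ non-leaf nodes. ∎

## 4 Several disjunctions

**Theorem 2.** *For every $k$ there is a constant $e_k$ such that $h_k(n)=O\big(n(\log n)^{e_k}\big)$.*

The proof has three parts. We first show that a flat direction of a clausal polytope is carried by a few totally ordered sets of literals. We then spend a bounded number of branchings to replace the $k$ disjunctions by parity conditions on such sets. Finally, we search these sets simultaneously, so that the costs of the searches do not multiply.

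### 4.1 Flat directions and chains

A **chain** of $\mathcal P$ is a set of literals, listed so that $\ell_1\le\dots\le\ell_m$ on $\mathcal P$. It remains a chain of every subset of $\mathcal P$. With $\ell_0:=0$ and $\ell_{m+1}:=1$, its **gaps** are the functions $\gamma_t:=\ell_{t+1}-\ell_t$ for $0\le t\le m$. On $\mathcal P$ they are non-negative and sum to $1$.

Call $\mathcal P$ **$k$-thin** if there is an integer matrix $A$ such that $A\mathcal P$ has dimension at most $k$ and contains no integer point. A polytope covered by $k$ split sets is $k$-thin: take their directions as the rows of $A$.

We use two known results.

* *Flatness.* A convex body in $\mathbb R^d$ without integer points has width at most $w_d$ in some non-zero integer direction. We take the $w_d$ to be non-decreasing positive integers. By [19, Corollary 9], one can take $w_d=O(d\log^2(2d))$.
* *Dilworth's theorem.* A finite poset whose antichains have at most $c$ elements can be partitioned into at most $c$ totally ordered sets.

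**Lemma 2.** *Let $\mathcal P$ be a non-empty $k$-thin clausal polytope on which no variable is identically $\frac12$. Then $k\ge1$. Moreover, there are chains $C_1,\dots,C_c$ with $c\le6w_k$ and $|C_j|\le n$, and an integer combination $\varphi=\sum_j\sum_{\ell\in C_j}a_\ell\,\ell$, such that*

1. *$\varphi$ varies by at most $w_k$ on $\mathcal P$;*
2. *every polytope in $\mathcal P$ on which $\varphi$ is constant is $(k-1)$-thin.*

*Proof.* No class equals its complement. So $z+\frac12\sum_K\nabla K$, summed as in (1), is an integer point of $\operatorname{aff}\mathcal P$. Thus $\operatorname{aff}(A\mathcal P)$ contains an integer point while $A\mathcal P$ does not, and $k\ge\dim A\mathcal P\ge1$.

Apply flatness within the rational affine space $\operatorname{aff}(A\mathcal P)$. The integer vectors parallel to this space form a direct summand of the ambient integer lattice, so the flat direction extends to an integer vector $\lambda$. It is non-constant on $A\mathcal P$ and varies there by at most $w_k$. Hence, for $\pi:=A^\top\lambda$, the function $\pi^\top x$ has properties 1 and 2.

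Call a class $K$ *positive* if $\pi(K)>0$. By (1), the function

$$\varphi:=\sum_{K\text{ positive}}\pi(K)\,\ell_K$$

differs from $\pi^\top x$ by a constant on $\mathcal P$. There are at most $n$ positive classes.

Take $c$ pairwise incomparable positive classes. Let $U$ be the up-set that they generate, and let $U'$ be the up-set obtained by deleting them from $U$. By Lemma 1,

$$c/6\le\pi^\top(z^U-z^{U'})\le w_k.$$

Dilworth's theorem now provides the chains. ∎

This already gives a bound that is useful for growing $k$.

**Proposition 2.** *For all $k$ and $n$, we have $h_k(n)\le4(n+1)^{6kw_k}$.*

*Proof.* We show by induction that a $k$-thin clausal polytope has a variable refutation with at most $2(n+1)^{6kw_k}$ leaves. Two leaves suffice if the polytope is empty or some variable is identically $\frac12$. This covers $k=0$.

Otherwise, apply Lemma 2. A variable tree with at most $n+1$ leaves fixes all literals of one chain: branch on them in order until one equals $1$. After doing this for every chain, $\varphi$ is constant at each leaf, and the induction hypothesis applies. ∎

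Consequently, lower bounds for variable trees transfer to general trees. For example, the pigeonhole formula with $m$ holes has $\nu(\mathcal P)=2^{\Omega(m)}$. This is because variable refutations translate into resolution with polynomial overhead [4], and resolution needs size $2^{\Omega(m)}$ [12]. Every refutation of this formula therefore uses at least $m^{1/2-o(1)}$ distinct disjunctions. The argument designed for this formula in [6] gives $\Omega(m^{1/4})$.

### 4.2 Parity certificates

A half-integral point is **odd** on a chain if an odd number of the literals of the chain equal $\frac12$ at that point. A **parity certificate** for $\mathcal P$ is a family of chains of $\mathcal P$ such that every half-integral point of $\mathcal P$ is odd on at least one of them.

We will build certificates by recursion on faces. A chain of a face need not be a chain of $\mathcal P$, and the next lemma repairs this.

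**Lemma 3.** *Let $C_1,\dots,C_c$ be chains of a clausal polytope $\mathcal P$, and let $\mathcal F\neq\emptyset$ be obtained from $\mathcal P$ by setting some of their gaps to zero. There is a set $S$ of at most $2c$ literals with the following properties.*

1. *The polytope $\mathcal P_S:=\{x\in\mathcal P:\ell(x)=1\ \forall\ell\in S\}$ contains $\mathcal F$.*
2. *For each chain $D$ of $\mathcal F$, there are at most $3^{2c+1}$ chains of $\mathcal P_S$ such that every half-integral point of $\mathcal F$ that is odd on $D$ is odd on one of them.*

*Proof.* From each $C_j$, put into $S$ the first literal that is fixed to $1$ on $\mathcal F$ and the complement of the last literal that is fixed to $0$ on $\mathcal F$, when these exist. Property 1 is clear.

A literal of $C_j$ that is fixed on $\mathcal F$ is fixed to the same value on $\mathcal P_S$. One that is free on $\mathcal F$ is free on $\mathcal P_S$. Thus $z(\mathcal P_S)$ and $z(\mathcal F)$ agree on every $C_j$, which gives $z(\mathcal P_S)\in\mathcal F$. Any literal fixed on $\mathcal F$ is therefore integral at $z(\mathcal P_S)$, and so it is fixed on $\mathcal P_S$. Hence the two polytopes have the same free literals.

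Let $\preceq_0$ be the pointwise order of these free literals on $\mathcal P_S$. Let $X_1,\dots,X_{2c}$ be the free parts of the chains $C_j$ and of their complements. Any two members of one $X_i$ are $\preceq_0$-comparable. Let $\preceq_i$ be the preorder generated by $\preceq_{i-1}$ and all ordered pairs in $X_i$ that are equal on $\mathcal F$.

Describe $\mathcal F$ by the clauses of $\mathcal P_S$ together with $\ell_{t+1}\le\ell_t$ for each gap set to zero. Let $\preceq$ be the resulting preorder from Section 3. Then $\preceq$ is contained in $\preceq_{2c}$, which is contained in the pointwise order on $\mathcal F$.

Delete the fixed literals from $D$, and repeatedly delete pairs of literals that are equal on $\mathcal F$. This preserves the parity of every half-integral point of $\mathcal F$ and leaves literals that are distinct as functions on $\mathcal F$. It suffices to partition what remains into $3^{2c+1}$ sets that are totally ordered by $\preceq_0$.

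First form three groups: the literal that is identically $\frac12$ on $\mathcal F$, if there is one; the other literals that are at most $\frac12$ throughout $\mathcal F$; and the rest. We claim that each group is totally ordered by $\preceq$.

Suppose that $\ell\le\ell'$ on $\mathcal F$ but $\ell\not\preceq\ell'$. Let $U$ be the up-set generated by $\ell$. Lemma 1, applied to $\mathcal F$, gives $\ell(z^U)\le\ell'(z^U)\le\frac12$. This forces $\bar\ell\in U$, so $\ell\le\frac12$ on $\mathcal F$. The same argument for $\bar\ell'\le\bar\ell$ gives $\ell'\ge\frac12$ on $\mathcal F$. Hence $\ell$ and $\ell'$ are in different groups, as claimed.

It remains to show that a subset of $D$ totally ordered by $\preceq_i$ splits into three sets totally ordered by $\preceq_{i-1}$. If it does not, Dilworth's theorem gives literals

$$\ell^1\prec_i\ell^2\prec_i\ell^3\prec_i\ell^4$$

that are pairwise incomparable under $\preceq_{i-1}$. The first and last of these relations must use pairs from $X_i$. So there are $a,b\in X_i$ with

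$$\ell^1\preceq_{i-1}a\preceq_i\ell^2\prec_i\ell^3\preceq_i b\preceq_{i-1}\ell^4 .$$

The strict relation excludes $b\preceq_0a$. Thus $a\preceq_0b$, and $\ell^1\preceq_{i-1}\ell^4$, a contradiction. ∎

**Lemma 4.** *For every $k$ there are constants $D_k$ and $N_k$ such that each $k$-thin clausal polytope has a variable tree of depth at most $D_k$ in which every leaf has a parity certificate with at most $N_k$ chains.*

*Proof.* The empty family is a certificate for the empty polytope. If $x_i\equiv\frac12$, then the single chain $\{x_i\}$ is a certificate. This covers $k=0$, with $D_0=0$ and $N_0=1$.

In the remaining case, take $C_1,\dots,C_c$ and $\varphi$ from Lemma 2, and put $M:=6(w_k+1)$. On a chain $C_j=\{\ell_1,\dots,\ell_m\}$ we can write

$$\sum_i a_{\ell_i}\ell_i=\sum_t\sigma_t\gamma_t,\qquad \sigma_t:=\sum_{i>t}a_{\ell_i}.$$

Give gap $t$ the color $\sigma_t\bmod M$. For $u\in\{0,\dots,M-1\}^c$, let $\mathcal F_u$ be obtained from $\mathcal P$ by setting to zero, in each $C_j$, all gaps whose color is not $u_j$.

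At points of $\mathcal F_u\cap\frac16\mathbb Z^n$, the function $\varphi$ takes values in $\sum_ju_j+(w_k+1)\mathbb Z$. It varies by at most $w_k$, so it is constant on these points. By Lemma 1 it is constant on $\mathcal F_u$. Hence $\mathcal F_u$ is $(k-1)$-thin.

*Points outside the faces.* For each color $s$, let $C_{j,s}$ consist of those $\ell_t\in C_j$ for which exactly one of the gaps $t-1,t$ has color $s$. At a half-integral point of $\mathcal P$, the chain $C_j$ has either one non-zero gap or two, say $a<b$. In the latter case, the literals equal to $\frac12$ are $\ell_{a+1},\dots,\ell_b$. If $a$ and $b$ have different colors, then the point is odd on $C_{j,s}$, where $s$ is the color of $a$. Thus every half-integral point of $\mathcal P$ is odd on one of the $cM$ chains $C_{j,s}$ or lies in some $\mathcal F_u$.

*Points in a face.* Fix $u$. Take the tree for $\mathcal F_u$ given by induction, and perform its branchings on $\mathcal P$. At each leaf $\mathcal R$ that meets $\mathcal F_u$, apply Lemma 3 to $\mathcal R$ and $\mathcal R\cap\mathcal F_u$, and branch on all variables of $S$. One new leaf is $\mathcal R_S$, and the others miss $\mathcal F_u$.

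We obtain a tree $T_u$ of depth at most $D_{k-1}+2c$. Each leaf $\mathcal Q$ of $T_u$ has at most $3^{2c+1}N_{k-1}$ chains such that every half-integral point of $\mathcal Q\cap\mathcal F_u$ is odd on one of them. Further branching preserves this property.

Now perform the branchings of all the trees $T_u$ in succession, attaching a copy of the next tree at every current leaf. With $c$ replaced by its bound $6w_k$, we may take

$$D_k=M^c(D_{k-1}+2c),\qquad N_k=cM+M^c\,3^{2c+1}N_{k-1}.$$

∎

### 4.3 Searching the chains simultaneously

Fixing $N$ chains one after another can create about $n^N$ leaves. The next lemma avoids this.

**Lemma 5.** *Fix $N\ge1$. A clausal polytope $\mathcal P\subseteq[0,1]^n$ with a parity certificate of $N$ chains satisfies $\nu(\mathcal P)=O\big(n(\log n)^{N2^{N+1}}\big)$.*

*Proof.* A **box** is a product $B=B_1\times\dots\times B_N$, where $B_j$ is an interval of gap indices of chain $j$. Let $\mathcal P(B)$ be the set of points of $\mathcal P$ at which, for every $j$, all gaps of chain $j$ outside $B_j$ vanish.

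This polytope is clausal, it is empty when $B$ is empty, and $\mathcal P(B\cap B')=\mathcal P(B)\cap\mathcal P(B')$. Cutting $B_j$ between $t-1$ and $t$ amounts to branching on the literal $\ell_t$ of chain $j$. Our task is to cut the full box recursively into few boxes $B$ with $\mathcal P(B)=\emptyset$.

*Step 1: peelings.* A *peeling* is a sequence of boxes $B^0\supset B^1\supset\cdots$ from the full box to the empty box, in which each step deletes the left or right endpoint $t$ of one interval $j$. The *slab* $B^i\setminus B^{i+1}$ has *position* $t$, and its *type* is $(j,\text{left})$ or $(j,\text{right})$. The slab is *safe* if $\mathcal P(B^i)=\mathcal P(B^{i+1})$.

For each $u\in\{0,1\}^N$ we construct a peeling in which every unsafe slab, taken from interval $j$ at position $t$, satisfies $t\not\equiv u_j\pmod 2$.

If $\mathcal P(B^i)$ is empty, then any step is safe. Otherwise, its center is odd on some chain $j$. So exactly two gaps of that chain are non-zero at the center, and their indices have different parities. Write $B^i_j=[a,b]$.

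* If gap $a$ vanishes at the center, then so does $\ell_{a+1}$. This literal is therefore fixed to $0$, and deleting $a$ is safe.
* If gap $b$ vanishes at the center, then deleting $b$ is safe for the symmetric reason.
* Otherwise $a$ and $b$ have different parities, and we delete the one that is not congruent to $u_j$.

If all slabs of some peeling that meet a box $B$ are safe, then $\mathcal P(B)=\emptyset$. Indeed, in that case $\mathcal P(B\cap B^i)$ does not depend on $i$.

*Step 2: states.* For a non-empty box $B$, let $R_u(B)$ be the set of types of the slabs of peeling $u$ that meet $B$. Let $J_u(B)$ be the set of indices $j$ occurring in these types. Both sets are non-empty, and they can only shrink when $B$ shrinks.

Call $\mathcal U\subseteq\{0,1\}^N$ *complete* for $B$ if every $v\in\{0,1\}^N$ agrees with some $u\in\mathcal U$ on $J_u(B)$. The family $\{0,1\}^N$ is complete, and completeness passes to non-empty sub-boxes. A *state* is a non-empty box $B$ with a complete family $\mathcal U$. Its parameters are

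$$J:=\bigcup_{u\in\mathcal U}J_u(B),\qquad p:=\sum_{u\in\mathcal U}|R_u(B)|,\qquad s:=\sum_{j\in J}|B_j|.$$

We may always pass to an inclusion-minimal complete family, as this increases neither $p$ nor $s$.

Suppose that $s=1$, so that $J=\{j\}$ and $B_j=\{t\}$. By completeness, some $u\in\mathcal U$ has $u_j\equiv t\pmod2$. All slabs of this peeling that meet $B$ are safe, so $\mathcal P(B)=\emptyset$.

Suppose from now on that $s\ge2$ and that $\mathcal U$ is minimal. Join two indices of $J$ if some $J_u(B)$ with $u\in\mathcal U$ contains both. This graph is connected. Otherwise, $\mathcal U$ would split into two proper subfamilies that use disjoint sets of indices. Each subfamily would be incomplete, and combining two vectors that witness this would show that $\mathcal U$ is incomplete.

*Step 3: a simultaneous cut.* Choose a spanning tree of this graph. For each edge $jj'$, choose $u\in\mathcal U$ and types $(j,\sigma),(j',\sigma')\in R_u(B)$. Since a tree has no cycles, we can declare one side of each $B_j$, $j\in J$, to be *initial* so that, on every edge, $\sigma$ and $\sigma'$ are both initial or both non-initial.

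An integer $\kappa_j\in[0,|B_j|]$ divides $B_j$ into two parts. The *first part* consists of the $\kappa_j$ indices nearest the initial side, and the *second part* consists of the rest.

We claim that each edge $jj'$ has a monotone unit-step lattice path from $(0,0)$ to $(|B_j|,|B_{j'}|)$ whose points $(\kappa_j,\kappa_{j'})$ all have the following property.

> $(*)$ If a non-empty box $B'\subseteq B$ lies in the first part of one of $B_j,B_{j'}$ and in the second part of the other, then $R_u(B')\subsetneq R_u(B)$.

Assume first that $\sigma$ and $\sigma'$ are initial. Run peeling $u$. At each time, record how many indices of $B_j$ have been deleted by steps of type $(j,\sigma)$, and how many indices of $B_{j'}$ by steps of type $(j',\sigma')$. This traces a monotone path from $(0,0)$. Extend it monotonically to the opposite corner in any way.

Consider a point of the path. By symmetry, let $B'$ lie in the first part of $B_j$ and the second part of $B_{j'}$. We show that no slab of type $(j',\sigma')$ meets $B'$. Such a slab would have its position in the second part of $B_{j'}$. If the point belongs to the extension, no slab of this type has such a position. If the point was recorded at time $i$, the slab is removed after time $i$ and so lies in $B^i$. But $B'\cap B^i=\emptyset$, because the first part of $B_j$ has been deleted by time $i$. This proves $(*)$.

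If $\sigma$ and $\sigma'$ are both non-initial, use the same construction and reflect the path through the center of the rectangle. This exchanges first and second parts, which preserves $(*)$.

These paths merge into one monotone unit-step path from $0$ to $(|B_j|)_{j\in J}$ whose projection to each edge lies on the path of that edge. To construct it, add the vertices of the spanning tree one at a time. When $j'$ is attached to $j$, insert the steps in direction $j'$ among the steps in direction $j$ in the order prescribed by the edge $jj'$.

Take the point of the merged path with $\sum_j\kappa_j=\lfloor s/2\rfloor$, and cut every $B_j$, $j\in J$, into its two parts. This creates at most $2^N$ non-empty boxes, each of which inherits $\mathcal U$. The box made of first parts only and the box made of second parts only have parameter $s$ at most $\lceil s/2\rceil$. Every other box takes different parts at the two ends of some tree edge. By $(*)$, its parameter $p$ is smaller.

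*Step 4: counting.* Let $L(p,h)$ be the largest number of leaves needed to refute $\mathcal P(B)$, over all states whose two parameters are at most $p$ and $2^h$. Set $L(0,h):=0$. We have shown that $L(p,0)\le1$ and

$$L(p,h)\le\max\{1,\ 2L(p,h-1)+2^NL(p-1,h)\}.$$

Since $h^p+(h+1)^{p-1}\le(h+1)^p$, induction gives

$$L(p,h)\le2^h\big(2^N(h+1)\big)^p.$$

The initial state has $p\le N2^{N+1}$ and $s\le N(2n+1)$, which proves the lemma. ∎

*Proof of Theorem 2.* A clausal polytope covered by $k$ split sets is $k$-thin. Apply Lemma 4, and then apply Lemma 5 at each of the at most $2^{D_k}$ non-empty leaves. This proves the theorem with $e_k=N_k2^{N_k+1}$. ∎

## 5 Lower bounds

We now show that Theorem 1 is tight up to a constant factor, and that the exponent in Theorem 2 must grow with $k$.

**Theorem 3.** *For every fixed $r\ge0$, we have $h_{2r+1}(n)=\Omega(n\log^rn)$. The bound is attained by formulas with $O(n)$ clauses, each consisting of at most $2r+3$ literals on distinct variables.*

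The formulas encode $2r+1$ integers in unary. They assert that, among any $r+1$ of these integers, the smallest is even and the largest is odd. The median would then have both parities. General disjunctions can read the parities directly, whereas variable disjunctions have to locate the median.

*Proof.* Let $k:=2r+1$ and $m:=2q-1$, where $q\ge1$. Take $k$ chains of variables $x^j_1\le\dots\le x^j_m$, with $x^j_0:=0$ and $x^j_{m+1}:=1$. For every set $J$ of $r+1$ chains, every $j\in J$ and every $t\in\{0,\dots,m\}$, impose

$$x^j_{t+1}\le2\sum_{i\in J}x^i_t\quad(t\text{ odd}),\qquad 1-x^j_t\le2\sum_{i\in J}(1-x^i_{t+1})\quad(t\text{ even}).\tag{3}$$

These constraints are clauses. Let $\mathcal P$ be their polytope. The example in Section 2 is the case $r=0$, $q=2$.

To remove repeated literals, give each variable $x$ a copy $x'$, impose $x\le x'$ and $x'\le x$, and replace $2x$ by $x+x'$. This does not change $\nu(\mathcal P)$, and it gives $n=2km$. Other values of $n$ are reached by adding variables fixed to $0$. We ignore these extra variables below.

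*The cover.* Let $\psi_j$ be the sum of the odd gaps of chain $j$. It is an affine function with integer coefficients and takes values in $[0,1]$ on $\mathcal P$. Suppose that $x\in\mathcal P$ avoids all $k$ split sets $0<\psi_j<1$. Then $\psi_j(x)$ has a common value, $0$ or $1$, on some set $J$ of $r+1$ chains.

If this value is $1$, the even gaps of these chains vanish. Together with (3) for odd $t$, this gives $x^j_t=0$ for all $j\in J$ by induction on $t$. That contradicts $x^j_{m+1}=1$. If the value is $0$, the odd gaps vanish, and downward induction using (3) for even $t$ gives $x^j_0=1$. So the $k$ split sets cover $\mathcal P$.

*Witnesses.* For $s\in\{1,\dots,q\}$, an *$s$-witness* is a point in which

* one middle chain has gaps $2s-2$ and $2s-1$ equal to $\frac12$;
* $r$ low chains each have a gap equal to $1$ at an even index at most $2s-2$;
* $r$ high chains each have a gap equal to $1$ at an odd index at least $2s-1$.

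Its only fractional coordinate is $x^j_{2s-1}$, where $j$ is the middle chain.

Every witness lies in $\mathcal P$. The term $i=j$ alone satisfies (3) if gap $t$ of chain $j$ is zero or if $j$ is the middle chain. Suppose that $j$ is high and $t$ is its non-zero gap. Then $J$ contains a chain $i$ that is not high, and $x^i_t\ge\frac12$. If $j$ is low and $t$ is its non-zero gap, then $J$ contains a chain $i$ that is not low, and $x^i_{t+1}\le\frac12$.

*Counting nodes.* Fix a variable refutation of $\mathcal P$. As in Lemma 5, the branchings above a node define a box $B$, and the polytope at that node is $\mathcal P(B)$. Give a node the *label* $s$ if it branches on some $x^j_{2s-1}$.

Let $I=[s',s'']$ be a non-empty interval of labels, and let $0\le\rho\le r$. A node is *$(I,\rho)$-good* if each chain $j$ can be assigned one of the following roles, with at most $r-\rho$ low chains and at most $r-\rho$ high chains:

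* *active:* $B_j\supseteq[2s'-2,\,2s''-1]$;
* *low:* $B_j$ contains an even index at most $2s'-2$;
* *high:* $B_j$ contains an odd index at least $2s''-1$.

An active chain can serve as a middle, low or high chain of a witness. Hence a good node contains an $s$-witness for every $s\in I$.

Put $g_\rho(y):=y\log_2^\rho(y+1)$, $c_0:=1$, and $c_\rho:=c_{\rho-1}/(2^\rho(\rho+1))$. We claim that the subtree at an $(I,\rho)$-good node has at least $c_\rho\, g_\rho(|I|)$ nodes with labels in $I$.

For $\rho=0$, an $s$-witness survives every branching except those labeled $s$, so every label in $I$ occurs. For $\rho\ge1$, we use induction on $\rho$ and then on the size of the subtree. The node is not empty, so it branches on some $x^j_t$. If $j$ is not active, or if the cut does not divide $[2s'-2,2s''-1]$, then one child is $(I,\rho)$-good and we are done.

Otherwise, define

$$I_1:=\{s\in I:2s-1<t\},\qquad I_2:=\{s\in I:2s-2\ge t\}.$$

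These intervals are disjoint and miss at most one element of $I$. The child that keeps the gaps below $t$ is $(I_1,\rho)$-good if $I_1\neq\emptyset$. It is also $(I\setminus I_1,\rho-1)$-good, with chain $j$ now low. Likewise, the other child is $(I_2,\rho)$-good if $I_2\ne\emptyset$, and it is $(I\setminus I_2,\rho-1)$-good with chain $j$ high.

The four resulting counts refer to disjoint sets of nodes. Let $y:=|I|$ and $\Lambda:=\log_2(y+1)$, so that $1\le\Lambda\le y$. One of $I\setminus I_1$ and $I\setminus I_2$ has at least $y/2$ elements. As $g_\rho$ is increasing and convex, the total count is at least

$$2c_\rho\, g_\rho\!\left(\tfrac{y-1}2\right)+c_{\rho-1}\,g_{\rho-1}\!\left(\tfrac y2\right)\ \ge\ c_\rho(y-1)(\Lambda-1)^\rho+c_{\rho-1}2^{-\rho}y\Lambda^{\rho-1}.$$

Here we used $\log_2(y/2+1)\ge\Lambda/2$. The right-hand side is at least $c_\rho\, y\Lambda^\rho$, because

$$y\Lambda^\rho-(y-1)(\Lambda-1)^\rho\le\rho y\Lambda^{\rho-1}+\Lambda^\rho\le(\rho+1)y\Lambda^{\rho-1}.$$

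This proves the claim. The root is $([1,q],r)$-good, so $\nu(\mathcal P)\ge c_r\,q\log_2^r(q+1)$. ∎

Combining these results with Proposition 1 gives the answer for compression.

**Corollary 1.** *Fix $k\ge1$. Consider the largest ratio $\nu(\mathcal P)/|T'|$, where $\mathcal P\subseteq[0,1]^n$ is clausal and $T'$ is a $k$-compression of a variable refutation of $\mathcal P$. This ratio is*

1. *$\Theta(n)$ if $k=1$;*
2. *$O\big(n(\log n)^{e_k}\big)$ for every $k$;*
3. *$\Omega(n\log^rn)$ if $k\ge2^{2r+1}-1$.*

*Proof.* The upper bounds follow from Proposition 1 and Theorems 1 and 2. The polytopes of Theorem 3 have refutations with at most $2^{2r+1}-1$ non-leaf nodes. For large $n$, substituting such a refutation at the root is a valid compression step. ∎

Jeroslow's polytope shows that the upper bounds need an assumption on the constraints. They also fail for finite dual bounds, even for set covering. The dual bound of a tree is the least LP value of its leaves. The following proof is a standard adversary argument in the style of [18].

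**Proposition 3.** *Let $m\ge3$ be odd, and consider the edge cover relaxation*

$$\min\Big\{\sum_e x_e:\ \sum_{e\ni a}x_e\ge1\ \text{for every vertex } a,\ \ 0\le x\le1\Big\}$$

*of the complete graph on $m$ vertices. One general disjunction proves the optimal bound $(m+1)/2$, while every variable tree proving this bound has at least $2^{(m-1)/2}$ leaves.*

*Proof.* The LP value is $m/2$, so one disjunction on the objective suffices.

Call a node of a variable tree *$i$-good* if some matching $M$ with $i$ edges satisfies the branchings above the node and covers an endpoint of every edge branched on above it. The root is $0$-good.

Let $i\le(m-3)/2$. Adding to $M$ the value $\frac12$ on a cycle through the uncovered vertices gives a feasible point of cost $m/2$. So an $i$-good node is not a leaf. If its branching edge has a covered endpoint, then one child is $i$-good. Otherwise, let that edge be $ab$, and let $c$ be a third uncovered vertex. The matchings $M+ab$ and $M+ac$ show that both children are $(i+1)$-good. The bound follows by induction. ∎

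## 6 Conclusion & Future Work

On relaxations of CNF formulas, a fixed number of general disjunctions can always be exchanged for $n^{1+o(1)}$ variable disjunctions, and the exponent $1$ is optimal. A superpolynomial gain over the best variable tree therefore requires replacement trees of unbounded size.

Three questions remain open. First, what is the correct power of $\log n$? Our lower bound is linear in $k$, while our $e_k$ is doubly exponential in a polynomial of $k$. We do not know whether $h_2(n)=O(n)$. Second, is $h_k(n)\le2^{O(k)}n^{O(1)}$ uniformly in $k$? Third, Theorem 1 gives an efficiently testable necessary condition for a clausal polytope to lie in a split set. Can this property itself, and with it the compression problem of [17] for such polytopes, be decided in polynomial time?
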